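\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Price of a Strict Return-on-Spend Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-bidder with a return-on-spend (RoS) constraint must collect at least as much value as it pays. For $T$ i.i.d.\ truthful auctions, Feng, Padmanabhan, and Wang showed that this promise can be kept in \emph{every} outcome with regret $O(\sqrt T\log T)$. We determine how far their bound can be improved in smooth markets, and how much of the remaining regret is due to the word ``every.''

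The optimal regret is $(\frac32+o(1))\Gamma\log T$ for a known distribution and $(2+o(1))\Gamma\log T$ for one that must be learned, where $\Gamma$ is an explicit constant of the market. If the constraint may fail with probability $\exp(-T^\alpha)$, the factor $\frac32$ becomes $\frac{1+\alpha}2$ for $0<\alpha<1$ and is unchanged for $\alpha>1$. Thus certainty triples the regret of an informed bidder relative to a polynomially small failure probability, and the price of reliability jumps at $\alpha=1$.

The constants come from the ballot theorem. The logarithm of a first-passage density serves as a potential function. Perturbed in one direction it proves the lower bounds, and perturbed in the other it yields matching algorithms.
\end{abstract}

\section{Introduction}

Advertisers increasingly delegate bidding to software and state only a goal, such as maximizing value while keeping value above spend. The literature reads this RoS constraint in several ways. It may hold in expectation \cite{GJLM}, or up to a small error with high probability \cite{CCM}. Feng, Padmanabhan, and Wang \cite{FPW} enforce it on every realization. Their algorithm bids truthfully until it has saved a buffer of $2\sqrt T\log T$, and then runs dual mirror descent.

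A strict RoS constraint differs from a strict budget. A bidder with a budget holds its resource from the start. An RoS bidder starts with nothing, and it can never borrow, because the remaining auctions might offer no surplus. Its balance must therefore stay nonnegative throughout. Yet it should end near zero, since unspent surplus is lost value. We ask what this costs.

\subsection{Results and Techniques}

Consider the surplus (value minus payment) of one auction as a function of the dual variable that sets the bid. At the break-even point, let $\kappa$ be the slope of its mean and $\sigma^2$ its variance. Put $\Gamma=\sigma^2/\kappa$.

\begin{theorem}[Informal version; see Theorems \ref{thm:main} and \ref{thm:free}]
In a smooth market the optimal regret is $(C+o(1))\,\Gamma\log T$, where $C$ is as follows.
\begin{center}\upshape
\begin{tabular}{l|cc}
The RoS constraint may fail & known distribution & learned distribution\\\hline
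with probability of order $T^{-2}$ & $1/2$ & $1$\\
with probability $\exp(-T^\alpha)$, $0<\alpha<1$ & $(1+\alpha)/2$ & $1+\alpha/2$\\
with probability $\exp(-T^\alpha)$, $\alpha>1$ & $3/2$ & $2$\\
never & $3/2$ & $2$
\end{tabular}
\end{center}
\end{theorem}

The bottom right entry is the setting of \cite{FPW}. For example, take second-price auctions with value $1/4$ and a competing bid uniform on $[0,1]$. Then $\Gamma=1/6$, so the optimum is $(\frac13+o(1))\log T$. Logarithms are natural. We also find the trade-off with a permitted violation $V\le\sqrt T$. In particular, a learning bidder reaches zero regret at a worst-case violation of $(2\Gamma/\lambda^*+o(1))\log T$, where $\lambda^*$ is the break-even dual variable, and no smaller violation suffices.

The lower bounds hold even if the bidder sees each auction in full before bidding. ``Learned'' has the usual local minimax meaning: the bidder knows the distribution only up to a slowly vanishing relative error. In that sense the upper bounds hold for all truthful auctions, with the feedback of \cite{FPW}. For second-price auctions we also attain the constant $2$ with no prior knowledge. We do not treat $\alpha=1$ or an additional binding budget.

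The following heuristic explains the table. Giving the balance a drift $m$ for one round costs about $m^2/(2\kappa)$ in value. For a Gaussian walk, this is $\Gamma$ times the relative entropy created by the drift. The least relative entropy that forces an event is minus the logarithm of its probability. A fair walk ends near zero with probability about $T^{-1/2}$. It does so after staying positive for its last $M\le T/2$ steps with probability about $(TM)^{-1/2}$. By the ballot theorem, it does so after staying positive \emph{throughout} with probability about $T^{-3/2}$. A failure probability of $\exp(-T^\alpha)$ forbids debt in roughly the last $T^\alpha$ rounds. The jump occurs when this window reaches the first round, where the bidder has no savings.

The proofs do not use a diffusion limit. They rest on one inequality for a single round (Lemma \ref{lem:pot}). The resulting strict algorithm aims for the drift
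\[
\frac{\sigma^2}{\text{balance}}-\frac{\text{balance}}{\text{rounds left}},
\]
which is the drift of a Brownian excursion. It has no separate saving phase.

\subsection{Related Work}

We take the model, the Lagrangian bid, and the use of truthful bids to gain surplus from \cite{FPW}. Balseiro et al.\ \cite{BBF} prove $O(\sqrt T)$ regret for a partly decoupled pacing system under local monotonicity conditions. Vaze and Sinha \cite{VS} show that, without assumptions on the distribution, a strict constraint rules out sublinear worst-case regret. Our lower bounds instead apply to each fixed smooth market.

For packing constraints with continuous values, the optimal regret has order $\log T$ \cite{Lue,LY,Bray}. Our first row is the analogue of that phenomenon. For instance, Bray's upper bound of $\frac18\log T+O(1)$ for hiring half of $T$ uniform secretaries has the form $\frac12\Gamma\log T$. The other rows are our main contribution.

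The closest work is by Chen et al.\ \cite{CZM}, on online linear programming with replenishment. There the inventory starts at zero and must stay nonnegative. They gradually build, and then spend, a reserve of roughly $\sqrt T$. For continuous non-degenerate inputs they obtain regret $O(\log^2T)$ and list only the trivial lower bound $\Omega(1)$. Their model has several resources and reveals each order before the decision, so neither model contains the other. We know of no earlier work that finds the leading constant under such a constraint, or its dependence on the failure probability.

Several of our tools are classical. The link between quadratic control costs and logarithms of probabilities is the logarithmic transformation \cite{Fle}. Lower bounds from Bellman inequalities appear in \cite{Lue,Zha}. The logarithmic cost of finding a root by stochastic approximation is due to Lai and Robbins \cite{LR}. The van Trees inequality \cite{GL} was used for logarithmic regret lower bounds in \cite{KZ}. Lemma \ref{lem:tail} is a drift argument in the style of Hajek \cite{Haj}.

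\section{Preliminaries}

A query is a triple $(v,x,p)$. It consists of a value $v\in[0,1]$, a nondecreasing allocation rule $x:\mathbb R_{\ge0}\to[0,1]$, and the truthful payment $p(b)=bx(b)-\int_0^bx$, assumed to lie in $[0,1]$. The $T$ queries are i.i.d. In round $t$ the bidder sees $v_t$, bids $b_t$, and observes $x_t(b_t)$ and $p_t(b_t)$. Write
\[
f(b)=vx(b),\qquad g(b)=f(b)-p(b)\in[-1,1].
\]
The benchmark $\Opt$ is the supremum of $\sum_tf_t(b_t)$ subject to $\sum_tg_t(b_t)\ge0$, in hindsight. For queries drawn from $Q$, $\Reg(\Alg,Q)$ is $\E\,\Opt$ minus the expected value collected by $\Alg$.

For $\lambda>0$, truthfulness implies that $b^\lambda=(1+1/\lambda)v$ maximizes $f+\lambda g$. Let $\varphi(\lambda)$ be the maximum and let $g^\lambda=g(b^\lambda)$. Then $\varphi$ is convex with subgradient $g^\lambda$, so $g^\lambda$ is nondecreasing in $\lambda$. The bid $v$ maximizes $g$, and $g(v)\ge0$. Put $G_Q(\lambda)=\E_Qg^\lambda$. We fix a distribution $P$ with the following properties.

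\begin{assumption}\label{ass}
The function $G_P$ has a zero $\lambda^*>0$ and is twice continuously differentiable near it. The numbers $\kappa=G_P'(\lambda^*)$, $\sigma^2=\E_P(g^{\lambda^*})^2$, and $\beta_0=P(g(v)=0)$ are positive.
\end{assumption}

The condition $\beta_0>0$ holds if a truthful bid sometimes loses. It is needed only for lower bounds with a positive failure probability. The slack parameter of \cite{FPW}, $\beta=\E_Pg(v)\ge\sup_\lambda G_P(\lambda)$, is automatically positive. In the example of the introduction, $G_P(\lambda)=(1-\lambda^{-2})/32$ near $\lambda^*=1$, so $\kappa=1/16$, while $\sigma^2=1/96$.

Let $\cN_\eps=\{Q:|dQ/dP-1|\le\eps\}$. Constants in $O(\cdot)$ and the meaning of ``small'' depend only on $P$. The next two propositions are proved in Appendix \ref{app:prelim}.

\begin{proposition}\label{prop:local}
Let $\eps$ be small and $Q\in\cN_\eps$. Then $G_Q$ has a unique zero $\lambda_Q=\lambda^*+O(\eps)$. Define the loss of a bid as $\ell(b)=\varphi(\lambda_Q)-f(b)-\lambda_Qg(b)\in[0,O(1)]$.
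\begin{enumerate}
\item[(i)] For small $|u|$, with $\lambda=\lambda_Q+u$ and $\delta=|u|+\eps$,
\begin{align*}
G_Q(\lambda)&=\kappa u\,(1+O(\delta)), & \E_Q\ell(b^\lambda)&=\tfrac12\kappa u^2(1+O(\delta)),\\
\E_Q|g^\lambda-g^{\lambda^*}|&=O(\delta), & \E_Q(g^\lambda)^2&=\sigma^2+O(\delta).
\end{align*}
\item[(ii)] Let the bid $b$ be any measurable function of the whole query. If $m=\E_Qg(b)$ is small in absolute value, then $\kappa\E_Q\ell(b)\ge\frac12m^2(1-O(|m|+\eps))$. If $\E_Q|g(b)-g^{\lambda_Q}|\ge\delta$ for a small $\delta>0$, then $\kappa\E_Q\ell(b)\ge\delta^2/8$.
\end{enumerate}
\end{proposition}

\paragraph{Analysis setup.}
We allow the algorithm, but not the benchmark, a violation $V\ge0$. Abbreviate $g_t=g_t(b_t)$ and $\ell_t=\ell_t(b_t)$. Define the \emph{balance} and the total loss by
\[
S_t=V+\sum_{i\le t}g_i,\qquad \Loss(\Alg,Q)=\E\Big[\sum_{t\le T}\ell_t+\lambda_QS_T\Big].
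\]

\begin{proposition}\label{prop:loss}
For small $\eps$, every $Q\in\cN_\eps$, and every algorithm,
\[
\Loss(\Alg,Q)-O(1)\le\Reg(\Alg,Q)+\lambda_QV\le\Loss(\Alg,Q).
\]
\end{proposition}

An algorithm is \emph{$\alpha$-reliable} if $\Pr_Q(S_T<0)\le T^{-2}\exp(-T^\alpha)$ for all $Q\in\cN_\eps$. It is \emph{strict}, or $\infty$-reliable, if $S_T\ge0$ on every input sequence. Let
\[
R_\alpha(T,V,\eps)=\inf_{\Alg}\ \sup_{Q\in\cN_\eps}\big[\Reg(\Alg,Q)+\lambda_QV\big].
\]
The infimum is over randomized $\alpha$-reliable algorithms, which may depend on $P,T,V,\eps$.

\begin{theorem}\label{thm:main}
Let $P$ satisfy Assumption \ref{ass} and let $\Gamma=\sigma^2/\kappa$. Let $T\to\infty$ with $0\le V=V_T\le\sqrt T$ and $0\le\eps=\eps_T\to0$. Then
\[
\frac{R_\alpha(T,V,\eps)}{\Gamma}=\frac12\log(1+\eps^2T)+o(\log T)+
\begin{cases}
\dfrac{1+\alpha}{2}\log T,&0\le\alpha<1,\\[2ex]
\log\dfrac{T^{3/2}}{1+V},&1<\alpha\le\infty.
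\end{cases}
\]
\end{theorem}

The columns of the table are the cases $\eps=0$ and $\eps=1/\log T$, with $V=0$. Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:strict} and \ref{sec:whp} prove the upper bounds.

\paragraph{The potential.}
Let $\nu>0$ be small, and set $r=\nu^6$ and $N=\nu^{-14}$. Let $H(u)=u^2/2$ for $|u|\le r$ and $H(u)=r|u|-r^2/2$ otherwise. Put $F(y,n)=nH(y/n)$. Since $H(u)=\max_{|\rho|\le r}(\rho u-\rho^2/2)$, for $n\ge N$ we have
\begin{equation}\label{eq:F}
\max\Big\{0,\frac{|y|}{\sqrt n}-\frac12\Big\}\le F(y,n)\le\min\Big\{\frac{y^2}{2n},\,r|y|\Big\}.
\end{equation}
Choose a sign $s\in\{-1,1\}$ and a switch $\chi\in\{0,1\}$. With $a=1+s\nu$ and $c=\chi a^2+a/2+s\nu$, define
\[
U(y,n)=\chi a\sigma^2\log\max(y,1)-aF(y,n)-c\,\sigma^2\log n.
\]
Here $y$ will be a shifted balance and $n$ a shifted number of remaining rounds. For $\chi=1$, $U/\sigma^2$ approximates the logarithm of $y\,n^{-3/2}\exp(-y^2/2\sigma^2n)$. For $\chi=0$, it approximates the logarithm of $n^{-1/2}\exp(-y^2/2\sigma^2n)$. We also write
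\[
z=\chi\sigma^2/y,\qquad q=H'(y/n)\in[-r,r],\qquad w=a(z-q),\qquad \cE=z^2+q^2+\sigma^2/n,
\]
with $z=0$ when $\chi=0$.

\begin{lemma}\label{lem:pot}
Let $n\ge N+1$, and let $y\ge\nu^{-2}$ if $\chi=1$. For $g\in[-1,1]$ put $\Delta U=U(y+g,n-1)-U(y,n)$. Then $|\Delta U|=O(z+r)$. If $g$ is random with mean $m$ and $\E g^2=\sigma^2+O(\nu^2)$, then
\[
s\cdot\big(\E\Delta U-wm+w^2/2\big)\ge\nu\cE/3.
\]
\end{lemma}

\begin{proof}
The gradient of $F$ is $(q,-q^2/2)$, which is locally Lipschitz. With $u_\tau=(y+\tau g)/(n-\tau)$, Taylor's formula gives
\[
F(y+g,n-1)-F(y,n)=qg+\frac{q^2}2+I,\qquad
I=\int_0^1(1-\tau)\frac{(g+u_\tau)^2}{n-\tau}\mathbf 1\{|u_\tau|<r\}\,d\tau.
\]
We claim that
\[
I=\frac{g^2}{2n}+O(\nu^2\cE),\qquad zq=\frac{\chi\sigma^2}n+O(\nu^2\cE).
\]
If $|q|<r/2$, then $q=y/n$ and $|u_\tau|<r$ for all $\tau$, and both claims follow. If $|q|\ge r/2$, then $I$, $g^2/n$, $zq$, and $\sigma^2/n$ are all $O(1/n)$, and $1/n\le\nu^2r^2\le4\nu^2q^2$.

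Next, $\log n-\log(n-1)=1/n+O(\nu^2\cE)$. If $\chi=1$, then also $\log(y+g)-\log y=g/y-g^2/(2y^2)+O(\nu^2\cE)$. Hence
\[
\Delta U=wg-\frac{ag^2}2\Big(\frac{z^2}{\sigma^2}+\frac1n\Big)-\frac{aq^2}2+\frac{c\sigma^2}n+O(\nu^2\cE),
\]
which is $O(z+r)$. Take expectations and use $w^2/2=a^2(z^2+q^2)/2-a^2zq$. This gives
\begin{align*}
\E\Delta U-wm+\frac{w^2}2&=\frac{a^2-a}2(z^2+q^2)+\Big(c-\frac a2-\chi a^2\Big)\frac{\sigma^2}n+O(\nu^2\cE)\\
&=s\nu\Big(\frac a2(z^2+q^2)+\frac{\sigma^2}n\Big)+O(\nu^2\cE).\qedhere
\end{align*}
\end{proof}

\section{Lower Bounds for Bidding Under an RoS Constraint}\label{sec:lower}

In this section the algorithm may see the whole current query before bidding. Call it \emph{$M$-solvent} if, for every $Q\in\cN_\eps$,
\[
\Pr\nolimits_Q\big(S_t<0\text{ for some }T-M\le t\le T\big)\le T^{-2}.
\]

\begin{proposition}\label{prop:solvent}
A strict algorithm is $T$-solvent. For $\eps\le1/2$, an $\alpha$-reliable algorithm is $M$-solvent with $M=\min\{T,\lfloor T^\alpha/\log(2/\beta_0)\rfloor\}$.
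\end{proposition}

\begin{proof}
If $g(v)=0$, no bid has positive surplus. So a strict algorithm can never have a negative balance, since all later queries might have value zero. In the second case, condition on the history up to the first $t\ge T-M$ with $S_t<0$. With probability at least $(\beta_0/2)^M\ge\exp(-T^\alpha)$, all later queries have $g(v)=0$, and then $S_T<0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\nu$ be small, $\eps\le\nu^3$, and $V\le\sqrt T$. Every $M$-solvent algorithm satisfies
\[
\sup_{Q\in\cN_\eps}\Loss(\Alg,Q)\ge\Gamma\Big(\frac12\log(1+\eps^2T)+\Lambda\Big)-O(\nu\log T)-\nu^{-O(1)}
\]
with $\Lambda=\frac12\log(T(1+M))$. If $M=T$, the bound also holds with $\Lambda=\log(T^{3/2}/(1+V))$.
\end{theorem}

Combining this with Propositions \ref{prop:loss} and \ref{prop:solvent}, and letting $T\to\infty$ and then $\nu\to0$, gives the lower bounds of Theorem \ref{thm:main}.

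\subsection{Bound on the Loss in One Round}

Let $\xi=g^{\lambda^*}$, which has mean zero under $P$. For $|\theta|\le\eps$ define $Q_\theta\in\cN_\eps$ by $dQ_\theta=(1+\theta\xi)\,dP$. Draw $\theta$ with density $\eps^{-1}\cos^2(\pi\theta/2\eps)$, or set $\theta=0$ if $\eps=0$. Then draw the queries from $Q_\theta$. Let $\E_t$ and $\Var_t$ condition on the algorithm's random seed and the first $t-1$ queries, but not on $\theta$.

We use the van Trees inequality \cite{GL}. Suppose that a smooth one-parameter model has Fisher information at most $I$, and that the prior has a smooth density that vanishes at the ends of its interval and has Fisher information $I_0$. Then every estimator has mean squared error at least $1/(I+I_0)$. Here $I_0=\pi^2/\eps^2$, and each query has information $\E_P[\xi^2/(1+\theta\xi)]\le\sigma^2/(1-\eps)$. Therefore
\begin{equation}\label{eq:vt}
\sum_{t\le T}\E\Var_t\theta\ge\sum_{t\le T}\Big(\frac{(t-1)\sigma^2}{1-\eps}+\frac{\pi^2}{\eps^2}\Big)^{-1}\ge\frac{1-\eps}{\sigma^2}\log(1+\eps^2T)-O(1).
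\end{equation}
For $\eps=0$ the resulting bound is trivial.

Take $s=-1$, and let $U^0,U^1$ be the potentials with $\chi=0,1$. Put $y_t=S_t+\nu^{-5}$, $n_t=T-t+N$, and $U^\chi_t=U^\chi(y_t,n_t)$.

\begin{lemma}\label{lem:round}
If $\chi=0$, or if $\chi=1$ and $S_{t-1}\ge0$, then
\[
(1+\nu)\kappa\,\E_t\ell_t\ge\tfrac12\sigma^4\Var_t\theta+\max\big\{0,\ \E_t[U^\chi_t-U^\chi_{t-1}]\big\}.
\]
In the remaining case this holds up to an additive $O(1)$.
\end{lemma}

\begin{proof}
The right side is always $O(1)$, which proves the last sentence. Given the past, the bid is a fixed function $b$ of the current query. There are two cases.

Suppose that $\E_P|g(b)-\xi|>\nu^2$. By Proposition \ref{prop:local}(i) and $\eps\le\nu^3$, every $Q=Q_\theta$ has $\E_Q|g(b)-g^{\lambda_Q}|\ge\nu^2/2$. By part (ii), the left side is at least $\nu^4/32$. By Lemma \ref{lem:pot}, the right side is $O(\eps^2+z+r)=O(\nu^5)$.

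Suppose instead that $\E_P|g(b)-\xi|\le\nu^2$. The drift under $Q_\theta$ is
\[
m(\theta)=\E_Pg(b)+\theta\,\E_P[\xi g(b)].
\]
It is $O(\nu^2)$, and it is affine in $\theta$ with slope $\sigma^2+O(\nu^2)$. Let $m=\E_tm(\theta)=\E_tg_t$. Proposition \ref{prop:local}(ii) gives
\[
\kappa\,\E_t\ell_t\ge\tfrac12(1-O(\nu^2))\,\E_t[m(\theta)^2]\ge\tfrac12(1-O(\nu^2))\big(m^2+\sigma^4\Var_t\theta\big).
\]
Also $\E_tg_t^2=\sigma^2+O(\nu^2)$. So Lemma \ref{lem:pot} gives $\E_t[U^\chi_t-U^\chi_{t-1}]\le wm-w^2/2\le m^2/2$.
\end{proof}

\subsection{Bound on the Total Loss}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Sum Lemma \ref{lem:round}, using $(1-\nu)U^0$ in the rounds $t\le T-M$ and $U^1$ afterwards. The maximum with zero in the lemma permits the factor $1-\nu$. Averaging over $\theta$, we obtain
\begin{align*}
(1+\nu)\kappa\,\E\,\Loss\ \ge\ &\frac{\sigma^4}2\sum_t\E\Var_t\theta+\E\big[U^1_T+(1+\nu)\kappa\lambda_{Q_\theta}S_T\big]\\
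&+\E\big[(1-\nu)U^0_{T-M}-U^1_{T-M}\big]-(1-\nu)U^0_0-O(1).
\end{align*}
The first term is bounded by \eqref{eq:vt}. For the second, \eqref{eq:F} gives $U_T^1\ge-r|S_T|-\nu^{-O(1)}$. Moreover $r\le\kappa\lambda_{Q_\theta}$, and $\E\max(0,-S_T)\le1/T$ by solvency. So the second term is at least $-\nu^{-O(1)}$.

For the third term, write $n=M+N$, $y=y_{T-M}$, and $u=|y|/\sqrt n$. By \eqref{eq:F},
\begin{align*}
(1-\nu)U^0_{T-M}-U^1_{T-M}&=(1+O(\nu))\sigma^2\log n-a\sigma^2\log\max(y,1)+\nu aF(y,n)\\
&\ge\big(\tfrac12-O(\nu)\big)\sigma^2\log n-a\sigma^2\log\max(u,1)+\nu a\big(u-\tfrac12\big)\\
&\ge\big(\tfrac12-O(\nu)\big)\sigma^2\log n-O(\log(1/\nu)).
\end{align*}
The fourth term is at least $(\frac12-O(\nu))\sigma^2\log T$. Dividing by $(1+\nu)\kappa$ proves the first claim.

If $M=T$, the third and fourth terms add up to
\[
-U_0^1\ge\big(\tfrac32-O(\nu)\big)\sigma^2\log T-\sigma^2\log(V+\nu^{-5}).
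\]
This proves the second claim.
\end{proof}

\section{Bidding Under a Strict RoS Constraint}\label{sec:strict}

The lower bound is nearly tight for a bidder whose drift is $w$. Algorithm \ref{alg:pace} aims for that drift. It takes a \emph{forecast} $(\hat\lambda,\hat\kappa,\hat\sigma^2,\varrho)$ with $\hat\kappa,\varrho>0$. We call the forecast \emph{accurate} for $Q\in\cN_{\nu^2}$ if
\[
|\hat\lambda-\lambda_Q|\le\varrho\le\nu^8,\qquad\hat\kappa=\kappa+O(\nu^2),\qquad\hat\sigma^2=\sigma^2+O(\nu^2).
\]
From now on $s=1$, and $U,z,w,\cE$ are computed with $\hat\sigma$ in place of $\sigma$. The proof of Lemma \ref{lem:pot} is unaffected. Let $K=\nu^{-2}$ and $n_t=T-t+N$.

\begin{algorithm}[h]
\caption{Pacing along the gradient of the potential}\label{alg:pace}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, switch $\chi$, initial state $y_0$ (at least $K$ if $\chi=1$), a forecast, and $\nu$.
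\State \textbf{Initialize:} $\bar\lambda=\hat\lambda$ and $k=\varrho^{-2}$, unless these are inherited from an earlier run.
\For{$t=1,\dots,T$}
 \If{$\chi=1$ and $y_{t-1}<K+1$} \Comment{safe round}
  \State Bid $v_t$ and observe $g_t$.
 \Else \Comment{paced round}
  \State Set $w=w(y_{t-1},n_{t-1})$ and $\lambda=\bar\lambda+w/\hat\kappa$.
  \State Bid $(1+1/\lambda)v_t$, or $v_t$ if $\lambda\le0$, and observe $g_t$.
  \State Set $k\gets k+1$, and then $\bar\lambda\gets\mathrm{Proj}_{[\hat\lambda-\varrho,\,\hat\lambda+\varrho]}\big(\bar\lambda-(g_t-w)/(\hat\kappa k)\big)$.
 \EndIf
 \State Set $y_t=y_{t-1}+g_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:pace}}

Let $\eta=\hat\kappa(\bar\lambda-\lambda_Q)$ be the scaled estimation error. We charge the cost of learning to
\[
\Psi=\tfrac12(1+2\nu)\hat\sigma^2\log(\varrho^2k)-\tfrac12(1+\nu)k\eta^2.
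\]
With an accurate forecast, $\Psi\ge-O(1)$ at a fresh initialization. Hence, at any time within $T$ rounds of it,
\begin{equation}\label{eq:psi}
(\Psi-\Psi_{\rm initial})/\hat\kappa\le\tfrac12\Gamma\log(1+\varrho^2T)+O(1+\nu\log T).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $0\le V\le2\sqrt T$. With $\chi=1$ and $y_0=V+K$, Algorithm \ref{alg:pace} is strict for every forecast. If the forecast is accurate for $Q$, then
\[
\Loss\le\Gamma\log\frac{T^{3/2}}{1+V}+\frac{\E[\Psi_T-\Psi_0]}{\hat\kappa}+O(\nu\log T)+\nu^{-O(1)},
\]
whether $(\bar\lambda,k)$ is fresh or inherited.
\end{theorem}

In the setting of Theorem \ref{thm:main}, fix $\nu$ and use the forecast
\begin{equation}\label{eq:forecast}
\big(\lambda^*,\ \kappa,\ \sigma^2,\ \max\{C_0\eps,T^{-1/2}\}\big),
\end{equation}
where $C_0$ is a large constant. For large $T$ it is accurate for every $Q\in\cN_\eps$. Theorem \ref{thm:upper}, \eqref{eq:psi}, and Proposition \ref{prop:loss} then give the upper bound for $\alpha>1$, on letting $T\to\infty$ and then $\nu\to0$.

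We prove Theorem \ref{thm:upper} through two lemmas. Both assume an accurate forecast and allow either value of $\chi$. In a paced round we have $\eta=O(\nu^8)$, $w=O(\nu^2)$, and $\lambda-\lambda_Q=(\eta+w)/\hat\kappa$. Conditioning on the past, Proposition \ref{prop:local}(i) gives
\begin{equation}\label{eq:paced}
\begin{gathered}
m:=\E_tg_t=(\eta+w)(1+O(\nu^2)),\qquad \E_tg_t^2=\hat\sigma^2+O(\nu^2),\\
\hat\kappa\,\E_t\ell_t=\tfrac12(\eta+w)^2(1+O(\nu^2)).
\end{gathered}
\end{equation}

\subsection{Bound on the Balance of Algorithm \ref{alg:pace}}

\begin{lemma}\label{lem:tail}
Let $\zeta=\nu^7/16$. If $|y_0|\le rn_0$, then $\Pr(|y_t|\ge rn_t+u)\le\zeta^{-2}e^{-\zeta u}$ for all $t$ and all $u\ge0$.
\end{lemma}

\begin{proof}
The increments of $X_t=|y_t|-rn_t$ are at most $2$ in absolute value. Suppose that $X_{t-1}\ge0$, so that $|y_{t-1}|\ge rN=\nu^{-8}$. Then the round is paced, $y$ keeps its sign, $z=O(\nu^8)$, and $q=r\operatorname{sign}(y_{t-1})$. By \eqref{eq:paced},
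\[
\E_t[X_t-X_{t-1}]=-(1+\nu)r+r+O(\nu^8)\le-8\zeta.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\E_te^{\zeta X_t}\le(1-4\zeta^2)e^{\zeta X_{t-1}}$. If instead $X_{t-1}<0$, then $e^{\zeta X_t}\le2$. Thus $\E e^{\zeta X_t}\le(1-4\zeta^2)\E e^{\zeta X_{t-1}}+2$. By induction $\E e^{\zeta X_t}\le\zeta^{-2}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Bound on the Loss of Algorithm \ref{alg:pace}}

\begin{lemma}\label{lem:account}
Let $U_t=U(y_t,n_t)$. For every stopping time $\tau\le T$,
\[
\hat\kappa\,\E\sum_{t\le\tau}\ell_t\le\E[U_\tau-U_0]+\E[\Psi_\tau-\Psi_0]+O(\nu^{-2}).
\]
\end{lemma}

\begin{proof}
Consider a paced round. We have $w^2=O(\cE)$ and $w(\eta+w)-w^2/2=(\eta+w)^2/2-\eta^2/2$. So Lemma \ref{lem:pot} and \eqref{eq:paced} give
\[
\hat\kappa\,\E_t\ell_t\le\E_t\Delta U+\eta^2/2-\nu\cE/3+O(\nu^2)(\cE+\eta^2).
\]
Let $k'=k+1$ and $\eta'$ be the updated values. The projection interval contains $\lambda_Q$, so $|\eta'|\le|\eta-(g_t-w)/k'|$. Hence
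\begin{align*}
\E_t[k'\eta'^2]-k\eta^2&\le\eta^2-2\eta(m-w)+\E_t(g_t-w)^2/k'\\
&=-\eta^2+(\hat\sigma^2+O(\nu^2))/k'+O(\nu^2)(\cE+\eta^2).
\end{align*}
As $\log(k'/k)\ge1/k'$, we get $\E_t\Delta\Psi\ge(1+\nu)\eta^2/2-O(\nu^2)(\cE+\eta^2)$. For small $\nu$, these bounds combine to
\begin{equation}\label{eq:step}
\hat\kappa\,\E_t\ell_t\le\E_t[\Delta U+\Delta\Psi]-\nu\cE/4.
\end{equation}
This proves the lemma for $\chi=0$.

Let $\chi=1$. In a safe round, $\Delta\Psi=0$ and $\hat\kappa\ell_t-\Delta U=O(1)$. We count the safe rounds using the function $1/y$. In a safe round $y\in[K,K+1)$, $g_t\ge0$, and $\E_tg_t\ge\beta/2$. Therefore
\[
\E_t\Delta(1/y)\le-\frac{\beta}{2(K+2)^2}.
\]
In a paced round $m\ge(1+\nu-O(\nu^2))z-O(r)$, so
\[
\E_t\Delta(1/y)=\frac1{y^2}\Big(-m+\E_t\frac{g_t^2}{y+g_t}\Big)=\frac{-m+(1+O(\nu^2))z}{y^2}\le O(r\cE).
\]
Since $0<1/y\le1/K$, summing up to $\tau$ yields
\[
\E\,\#\{\text{safe rounds}\}\le O(K)+O(rK^2)\,\E\sum_{\rm paced}\cE.
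\]
Here $rK^2=\nu^2$, so the last term is absorbed by the term $-\nu\cE/4$ in \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $S_t=y_t-K$. A round lowers the balance by at most $1$, and it cannot lower a balance that is below $1$. So the algorithm is strict.

Next, $rT+rN/2\ge\sqrt{2T}/\nu\ge V$ and $rN/2\ge K$, so Lemma \ref{lem:tail} applies. It gives $\E y_T\le\nu^{-O(1)}$, which bounds both $\lambda_Q\E S_T$ and $\E U_T$ by $\nu^{-O(1)}$. By \eqref{eq:F}, $F(y_0,n_0)=O(1)$. Therefore
\[
-U_0\le\big(\tfrac32+O(\nu)\big)\hat\sigma^2\log(T+N)-\hat\sigma^2\log(1+V)+O(1).
\]
Apply Lemma \ref{lem:account} with $\tau=T$.
\end{proof}

\section{Bidding Under a High-Probability RoS Constraint}\label{sec:whp}

For $\alpha<1$ the bidder may borrow until shortly before the end. Let
\[
A=\lceil T^\alpha\rceil,\qquad L=\lceil A\log^4T\rceil,\qquad T_1=T-L.
\]
Algorithm \ref{alg:two} steers the balance to about $\sqrt L$ and then becomes strict.

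\begin{algorithm}[h]
\caption{Borrow first, then pace strictly}\label{alg:two}
\begin{algorithmic}[1]
\State Run Algorithm \ref{alg:pace} with $\chi=0$, horizon $T_1$, forecast \eqref{eq:forecast}, and $y_t=S_t-\sqrt L$. After each of its rounds $t$, apply the first of the following rules whose condition holds.
\State \textbf{Switch} if $t\in\{T_1-A,T_1\}$ and $|y_t|\le\sqrt L/2$: finish by running Algorithm \ref{alg:pace} with $\chi=1$, horizon $T-t$, initial state $S_t+K$, and the inherited $(\bar\lambda,k)$.
\State \textbf{Abort} if $S_t<-\beta(T-t)/4$ or $t=T_1$: bid truthfully in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:whp}
In the setting of Theorem \ref{thm:main}, fix $\alpha\in[0,1)$ and a small $\nu$. For all large $T$, Algorithm \ref{alg:two} is $\alpha$-reliable, and for every $Q\in\cN_\eps$,
\[
\Loss\le\Gamma\Big(\frac{1+\alpha}2\log T+\frac12\log(1+\eps^2T)\Big)+O(\nu\log T).
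\]
\end{theorem}

\begin{proof}
\emph{Reliability.} A violation requires an abort. At an abort, $T-t\ge L$ and
\[
S_t\ge-\beta(T-t)/4-2\ge-\beta(T-t)/2.
\]
The later surpluses are i.i.d.\ in $[0,1]$ with mean at least $3\beta/4$. By Hoeffding's inequality, the violation probability is at most $\exp(-\beta^2L/8)\le T^{-2}\exp(-T^\alpha)$.

\emph{The time of the switch.} Imagine that the first run continues to $T_1$ without interruption. We have $|y_0|\le\sqrt T\le r(T_1+N)$. By Lemma \ref{lem:tail} and a union bound, with probability at least $1-T^{-2}$,
\[
|y_t|\le r(T_1-t+N)+\log^{3/2}T\le r(T_1-t)+\sqrt L/2\qquad\text{for all }t\le T_1.
\]
On this event there is no abort. So the rounds after an abort, together with the final balance in that case, contribute $O(1/T)$ to $\Loss$.

Now apply Lemma \ref{lem:account} to the uninterrupted run at the time $T_1-A$. Losses are nonnegative, $U\le-F$, and $-U_0\le(\frac12+O(\nu))\sigma^2\log T$. With \eqref{eq:psi}, this gives $\E F(y_{T_1-A},A+N)=O(\log T)$. If $|y_{T_1-A}|>\sqrt L/2$, then \eqref{eq:F} gives $F\ge(\log^2T)/(4\sqrt N)$ for large $T$. By Markov's inequality, the switch happens at time $T_1-A$ with probability $1-o(1)$.

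\emph{The loss.} Let $\tau$ be the time of the switch or abort. Always $U_\tau\le0$, and $U_\tau\le-\frac12\sigma^2\log A$ if $\tau=T_1-A$. By Lemma \ref{lem:account}, the first run contributes at most
\[
\tfrac12\Gamma\log(T/A)+O(\nu\log T),
\]
plus its expected increase of $\Psi/\kappa$. The second run has at most $2L$ and at least $L$ rounds, and its initial balance lies in $[\frac12\sqrt L,\frac32\sqrt L]$. By Theorem \ref{thm:upper}, it contributes at most $\Gamma\log L+O(\nu\log T)$, plus its expected increase of $\Psi/\kappa$. The two increases telescope, and \eqref{eq:psi} bounds their sum. Finally,
\[
\tfrac12\log(T/A)+\log L=\tfrac{1+\alpha}2\log T+O(\log\log T).\qedhere
\]
\end{proof}

Letting $\nu\to0$ completes the proof of Theorem \ref{thm:main}.

\section{Bidding Without a Forecast}

In a second-price auction, $x(b)=\mathbf 1\{b\ge d\}$ and $p(b)=d\cdot x(b)$ for a competing bid $d\in[0,1]$. The outcome of a bid then determines the outcome of every lower bid. This lets the bidder build its own forecast at cost $o(\log T)$.

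For large $T$, set
\[
\nu=1/\log\log T,\qquad\omega=(\log T)^{-1/10},\qquad B=\lceil\nu^{-19}\log T\rceil.
\]
To \emph{test} $\lambda$ once, bid truthfully until the balance is at least $1$, and then bid $b^\lambda$ for one round. Algorithm \ref{alg:free} stops whenever the horizon is reached.

\begin{algorithm}[h]
\caption{Strict bidding in second-price auctions, given only $T$}\label{alg:free}
\begin{algorithmic}[1]
\Repeat \Comment{one trial}
 \State Test each $\lambda\in\{\omega,2\omega,\dots,\lfloor\omega^{-2}\rfloor\omega\}$ a total of $\lceil\omega^{-3}\rceil$ times.
 \State Let $\hat\lambda$ be the grid point whose average of $g^\lambda$ is closest to zero.
 \State Test $\hat\lambda$ another $B$ times. Let $\hat g$, $\hat\sigma^2$, $\nu^2\hat\kappa$ be the averages of $g^{\hat\lambda}$, $(g^{\hat\lambda})^2$, $g^{\hat\lambda+\nu^2}$ in these tests.
\Until{$|\hat g|\le\nu^9$ and $\hat\kappa>0$}
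\State Run Algorithm \ref{alg:pace} on the remaining rounds with $\chi=1$, $y_0=K$, and forecast $(\hat\lambda,\hat\kappa,\hat\sigma^2,\nu^8)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Algorithm \ref{alg:free} never violates the RoS constraint. For every distribution $P$ over second-price auctions that satisfies Assumption \ref{ass}, its regret is at most $(2\Gamma+o(1))\log T$, uniformly over $Q\in\cN_{1/\log T}$.
\end{theorem}

The proof is in Appendix \ref{app:free}. By Theorem \ref{thm:main}, no strict algorithm has this guarantee with a constant below $2$, even if it is designed for one particular $P$.

\appendix

\section{Proofs of the Preliminary Results}\label{app:prelim}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Since $g^\lambda$ is monotone in $\lambda$, every increment of $G_Q$ is within a factor $1\pm\eps$ of the corresponding increment of $G_P$. Also $|G_Q(\lambda^*)|\le\eps$. These facts give the unique zero and the estimate for $G_Q$. Monotonicity further gives
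\[
\E_Q|g^\lambda-g^{\lambda^*}|=|G_Q(\lambda)-G_Q(\lambda^*)|=O(\delta),
\]
and the estimate for the second moment follows from $|g|\le1$.

Let $Z(u)=\varphi(\lambda_Q+u)-\varphi(\lambda_Q)-ug^{\lambda_Q}$, which is nonnegative by convexity. Then
\[
\E_QZ(u)=\int_0^uG_Q(\lambda_Q+u')\,du'=\tfrac12\kappa u^2(1+O(|u|+\eps)).
\]
For any bid $b$, the inequality $f(b)+(\lambda_Q+u)g(b)\le\varphi(\lambda_Q+u)$ rearranges to
\begin{equation}\label{eq:fenchel}
\ell(b)\ge u\,\big(g(b)-g^{\lambda_Q}\big)-Z(u),
\end{equation}
with equality for $b=b^{\lambda_Q+u}$. The case of equality completes (i).

Taking expectations in \eqref{eq:fenchel} with $u=m/\kappa$ gives the first part of (ii). For the second part, let $u=\delta/(4\kappa)$. Using \eqref{eq:fenchel} at both $u$ and $-u$ gives $\ell(b)\ge u|g(b)-g^{\lambda_Q}|-Z(u)-Z(-u)$. Hence $\E_Q\ell(b)\ge u\delta-2\kappa u^2=\delta^2/(8\kappa)$.
\end{proof}

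\begin{proof}[Proof of Proposition \ref{prop:loss}]
Let $D=\E_Q\varphi(\lambda_Q)$. By the definition of $\ell$, the algorithm's expected value is
\begin{equation}\label{eq:value}
TD+\lambda_QV-\Loss.
\end{equation}
So it suffices to show that $TD-O(1)\le\E\,\Opt\le TD$. The upper bound is weak duality.

For the lower bound, let $u_j=j/\sqrt T$ for integers $1\le j\le\bar u\sqrt T$, where $\bar u$ is a small constant. Let $J$ be the least such $j$ with
\[
\sum_tg_t^{\lambda_Q-u_j}\le0\le\sum_tg_t^{\lambda_Q+u_j},
\]
and let $J=\infty$ if there is none. By Proposition \ref{prop:local}(i) and Hoeffding's inequality, $\Pr(J>j)\le2e^{-\Omega(j^2)}$ in this range of $j$. The event $J=\infty$ therefore contributes $O(Te^{-\Omega(T)})$ to $\E[\sum_t\varphi_t(\lambda_Q)-\Opt]$.

Suppose that $J=j$. Change the dual variable from $\lambda_Q-u_j$ to $\lambda_Q+u_j$ one query at a time. Each change raises the total surplus by at most $2$, so at some stage the total surplus lies in $[0,2]$. The bids at that stage are feasible. By the case of equality in \eqref{eq:fenchel}, their total loss is at most $u_jW_j$, where
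\[
W_j=\sum_t\big(g_t^{\lambda_Q+u_j}-g_t^{\lambda_Q-u_j}\big).
\]
Thus $\Opt\ge\sum_t\varphi_t(\lambda_Q)-2\lambda_Q-u_jW_j$. The summands of $W_j$ are i.i.d.\ in $[0,2]$ with mean $O(u_j)$, so $\E W_j^2=O(j^2T)$. By the Cauchy--Schwarz inequality,
\[
\sum_j\E\big[u_jW_j\mathbf 1\{J=j\}\big]\le\sum_jO(j^2)\,e^{-\Omega((j-1)^2)}=O(1).\qedhere
\]
\end{proof}

\section{Proof for Bidding Without a Forecast}\label{app:free}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Tests keep the balance nonnegative, and the final run has nonnegative total surplus by Theorem \ref{thm:upper}. So the algorithm is strict.

Fix $Q\in\cN_{1/\log T}$ and let $D=\E_Q\varphi(\lambda_Q)$. The regret is at most $\sum_t\E[D-f_t(b_t)]$. Given the past, any round contributes $O(1)$ to this sum. A round with bid $b^\lambda$ contributes
\[
\E_Q\ell(b^\lambda)+\lambda_QG_Q(\lambda)\le O(|G_Q(\lambda)|).
\]
Near $\lambda_Q$ this follows from Proposition \ref{prop:local}(i), and elsewhere $|G_Q|$ is bounded away from zero. These upper bounds are nonnegative, so we may ignore the truncation of trials at the horizon. Test rounds are chosen before their queries are seen, so their queries are i.i.d.\ from $Q$.

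\emph{The cost of one trial.} For large $T$, some grid point has $|G_Q|=O(\omega)$. By Hoeffding's inequality, all grid averages are within $\omega$ of their means, except with probability $2\omega^{-2}e^{-1/(2\omega)}=o(\omega)$. Outside that event $|G_Q(\hat\lambda)|=O(\omega)$. Hence $\E|G_Q(\hat\lambda)|=O(\omega)$, and the test rounds cost $O(\omega^{-5}+B\omega)$.

A trial starts with a nonnegative balance, and each of its truthful rounds ends with a balance below $2$. So the total surplus of its truthful rounds is at most $2$ plus the largest cumulative deficit of its test rounds. By Doob's inequality, that deficit has expectation $O(\omega^{-5}+B\omega+\sqrt B)$. Each truthful round has conditional mean surplus at least $\beta/2$, so the expected number of truthful rounds obeys the same bound. A trial therefore costs $o(\log T)$ in expectation, whatever the history before it.

\emph{The outcome of a trial.} Call a trial \emph{typical} if its three final averages are within $\nu^9/2$ of their means. By Hoeffding's inequality, a trial is atypical with probability at most $6\exp(-B\nu^{18}/8)\le T^{-3}$. Suppose that a typical trial has $|\hat g|\le\nu^9$. Then $|G_Q(\hat\lambda)|\le2\nu^9$, and Proposition \ref{prop:local}(i) gives
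\[
\hat\lambda=\lambda_Q+O(\nu^9),\qquad\hat\kappa=\kappa+O(\nu^2),\qquad\hat\sigma^2=\sigma^2+O(\nu^9).
\]
So the loop ends with an accurate forecast. A typical trial with $|G_Q(\hat\lambda)|=O(\omega)$ does have $|\hat g|\le\nu^9$. Hence each trial ends the loop with probability $1-o(1)$, and all trials together cost $o(\log T)$.

There are at most $T$ trials, so the final forecast is inaccurate with probability at most $T^{-2}$. This event costs $O(1/T)$. With an accurate forecast, \eqref{eq:value}, Theorem \ref{thm:upper}, and \eqref{eq:psi} bound the cost of the final run by
\[
\tfrac32\Gamma\log T+\tfrac12\Gamma\log T+O(\nu\log T)+\nu^{-O(1)}=(2\Gamma+o(1))\log T.\qedhere
\]
\end{proof}

\end{document}
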